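# A quasi-polynomial-time approximation algorithm for counting even subgraphs of bounded length

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subgraph is *even*, or *closed*, if all its degrees are even. We give a randomised algorithm that takes an arbitrary graph with $m$ edges, non-negative edge lengths and a budget $t$, and estimates the number of closed subgraphs of length at most $t$. It achieves ratio $1+\epsilon$ in time $m^{O(\log m)}\epsilon^{-2}$. The method also samples such subgraphs. It further estimates lower-tail probabilities, however small, of non-negative linear statistics in the subgraphs-world of a ferromagnetic Ising system.

The analysis rests on a converse to the Chernoff bound: in every graph and at every budget, the upper bound supplied by the subgraphs-world partition function is correct within a factor $m^{O(\log m)}$. Up to the same factor, the number of closed subgraphs within a budget is a log-concave function of the budget, and no ball contains more words of a cycle code than the ball of equal radius about a codeword.

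**Keywords:** Ising model, high-temperature expansion, cycle codes, density of states, approximate counting, large deviations.

## 1 Summary

This paper studies how the configurations of the *subgraphs-world* are distributed by weight. Jerrum and Sinclair [8] introduced this world in order to approximate the partition function of a ferromagnetic Ising system. In zero field its configurations are the closed subgraphs of the interaction graph. Each edge $e$ has a length $\ell_e\ge0$, and a configuration $X$ has weight $\mathrm e^{-\ell(X)}$, where $\ell(X)$ is its total length.

In their Lemma 11, Jerrum and Sinclair list the closed subgraphs in order of weight and bound the position of each one in the list. We ask whether that position can be *computed*: given $t$, how many closed subgraphs have length at most $t$? Physically, this is the cumulative density of states of the subgraphs-world. In coding theory it is the cumulative weight distribution of the cycle code. When the graph is a union of disjoint cycles, it is the number of solutions of a knapsack problem.

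Several special cases are understood. The knapsack case has a fully polynomial randomised approximation scheme (fpras) [10]. For planar graphs with small integer lengths, the answer can be extracted from a Pfaffian [3]. If $t$ is $\alpha$ times the length of a shortest cycle, the answer is at most $m^{O(\alpha)}$ [8]; see also [13, 6]. This bound is informative only for small $\alpha$.

For general graphs, Streib, Streib, Beichl and Sullivan [12] estimate the coefficients of the subgraphs-world expansion by heuristic sampling. Harris and Kolmogorov [7] recover a density of states from Gibbs samples, but only at those energies that are reasonably likely at some temperature. The recent fpras for perfect matchings [11] concerns sums without a budget. We know of no earlier guarantee for general graphs and budgets that improves on exponential time. Nor does a global constraint always preserve tractability: fixing the magnetisation of a ferromagnet can make approximation NP-hard [1].

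We give an approximation scheme, valid for all graphs, all non-negative lengths and all budgets, that runs in time $m^{O(\log m)}\epsilon^{-2}$. This is quasi-polynomial, and the constant in the exponent is large. We do not obtain an fpras.

The algorithm is simple. Give $X$ the weight $\mathrm e^{-\beta\ell(X)}$, adjust $\beta$ until $t$ is roughly a median of the length, and reweight the samples that fall below $t$. The difficulty is to show that enough samples fall *just* below $t$.

Rapid mixing does not settle this by itself. The subgraphs-world process changes one edge at a time, so it cannot jump over $t$ by much, but it may cross while the subgraph has vertices of odd degree. Successive *closed* subgraphs on its trajectory can differ by a very long cycle. The danger is real: for subgraphs with two prescribed odd vertices, the analogue of our main inequality fails by an exponential factor.

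Our proof deletes edges at random, in $O(\log m)$ rounds. This is the matroid dual of random contraction [9]. The canonical paths of [8] show that the graph left at the end often has many closed subgraphs on each side of $t$. We carry this property back through the rounds, losing a polynomial factor in each.

To do so we show that, once its rarely used edges are removed, a graph has no wide gap in the lengths of its closed subgraphs. This is the main new step. It develops the "piers" argument from Lemma 11 of [8], in a metric that discounts each edge according to its correlation with the event $\ell(X)\le t$.

Section 2 defines the problem and collects some basic facts. Section 3 states the main inequality and derives the algorithm and other consequences. Section 4 proves the inequality, assuming the result on gaps, which is established in Section 5. Section 6 records some limits on possible extensions.

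## 2 Closed subgraphs and their lengths

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m\ge3$ edges. We identify a subgraph with its edge set, and write $\mathrm{odd}(X)$ for the set of vertices of odd degree in $X$. The closed subgraphs contained in $A\subseteq E$ form a vector space $\mathcal C(A)$ under symmetric difference $\oplus$. Each of them is a union of edge-disjoint cycles.

Lengths are extended to subgraphs by addition, and weights by multiplication. It costs nothing to treat the following weighted problem.

> INSTANCE: A graph $G$, lengths $\ell_e\ge0$ and weights $0<\lambda_e\le1$ for its edges, and a budget $t>0$.
>
> OUTPUT: The sum
> $$N(t)=\sum_{X\in\mathcal C(E):\ \ell(X)\le t}\lambda(X).$$

Call $X$ *short* if $\ell(X)\le t$, and *long* otherwise. When all weights are $1$, $N(t)$ is the number of short closed subgraphs. As in [8], real arithmetic is charged at unit cost.

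An external field is accommodated by joining a new vertex to each $v\in V$ by an edge of weight $\mu\in(0,1]$ and length $b_v\ge0$. The closed subgraphs of the enlarged graph correspond to arbitrary subgraphs $X$ of $G$, with weight $\lambda(X)\mu^{|\mathrm{odd}(X)|}$ and length $\ell(X)+\sum_{v\in\mathrm{odd}(X)}b_v$. Thus $N(t)$, divided by the partition function, is the lower tail of a general non-negative linear statistic in the subgraphs-world.

For $\beta\ge0$ define
$$Z(\beta)=\sum_{X\in\mathcal C(E)}\lambda(X)\,\mathrm e^{-\beta\ell(X)}.$$
Let $\pi_\beta$ be the corresponding probability distribution on $\mathcal C(E)$, and let $p(\beta)$ be the probability that a sample from $\pi_\beta$ is short. The Chernoff bound is the inequality
$$N(t)\le \mathrm e^{\beta t}Z(\beta). \tag{1}$$

Deleting bridges and isolated vertices changes none of these quantities. Unless $G$ is a forest, which is a trivial case, we may therefore assume that $3\le n\le m$.

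The following facts are standard.

**Lemma 1** *Let $0<a_e\le1$ for each edge $e$, and put $Z_T=\sum_{X:\,\mathrm{odd}(X)=T}a(X)$ for $T\subseteq V$. Let $A$ contain each edge $e$ independently with probability $a_e$. Let $X$ be a random closed subgraph, chosen with probability $a(X)/Z_\varnothing$. Then*

(i) $Z_\varnothing=\mathbf E\,|\mathcal C(A)|$, *and $Z_T\le Z_\varnothing$ for all $T$;*

(ii) $\Pr(R\subseteq X)\le a(R)$ *for all $R\subseteq E$;*

(iii) $\mathbf E(-\ln a(X))\le m\ln2$.

**Proof** The sum $Z_T$ is the expected number of subgraphs of $A$ whose odd set is $T$. If there are any such subgraphs, they form a coset of $\mathcal C(A)$. This gives (i).

If $X$ is closed and contains $R$, then $\mathrm{odd}(X\setminus R)=\mathrm{odd}(R)$. Hence $\Pr(R\subseteq X)\le a(R)Z_{\mathrm{odd}(R)}/Z_\varnothing$, and (ii) follows from (i).

The entropy of $X$ equals $\mathbf E(-\ln a(X))+\ln Z_\varnothing$ and is at most $m\ln 2$. Since $Z_\varnothing\ge1$, this gives (iii). $\square$

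Taking $a_e=\lambda_e\mathrm e^{-\beta\ell_e}$ in (iii) and applying Markov's inequality, we obtain
$$p(\beta)>3/4\qquad\text{whenever }\beta t\ge3m. \tag{2}$$

We use two algorithms from [8, Theorems 1, 5 and 10]. For any weights $a_e\in(0,1)$:

- the sum $Z_\varnothing$ can be approximated within ratio $1+\epsilon$, with probability at least $3/4$, in time $\epsil^{-2}\,\mathrm{poly}(n)$;
- the random subgraph $X$ of Lemma 1 can be sampled to within variation distance $\delta$ in expected time $\mathrm{poly}(n,\log\delta^{-1})$.

Neither bound depends on the weights. A weight equal to $1$ may therefore be lowered by a negligible amount and treated in the same way.

## 3 Estimating the number of short closed subgraphs

The algorithm depends on the fact that (1) is nearly tight when $t$ is near a median of the length. Define
$$J=\lceil\log_2 3m\rceil,\qquad K=22\,m^3\,(2m^{964})^J=m^{O(\log m)}.$$
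We have made no effort to reduce the constants.

**Theorem 2** *If $\beta>0$ and $1/4\le p(\beta)\le3/4$, then $N(t)\ge \mathrm e^{\beta t}Z(\beta)/K$.*

The proof occupies Sections 4 and 5. Here we assume the theorem and describe the algorithm. The idea of working at a median temperature is also used in [7].

*Step 1.* Delete all edges longer than $t$, and then all bridges and isolated vertices. If nothing remains, output $1$.

*Step 2.* For $\beta=k/4mt$, where $k=0,1,\ldots,12m^2$, estimate $p(\beta)$ to within $1/16$ by sampling. Fix the least of these $\beta$ whose estimate is at least $1/2$.

*Step 3.* Let $\phi(X)=\mathrm e^{\beta(\ell(X)-t)}$ if $X$ is short, and $\phi(X)=0$ otherwise. Compute the mean $Y$ of $\phi$ over $O(K\epsilon^{-2})$ samples from $\pi_\beta$. Compute an estimate $\hat Z$ of $Z(\beta)$ within ratio $1+\epsilon/4$.

*Step 4.* Output $\mathrm e^{\beta t}\hat ZY$.

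**Theorem 3** *For every instance and every $\epsilon\in(0,1]$, the algorithm approximates $N(t)$ within ratio $1+\epsilon$, with probability at least $3/4$, in time $m^{O(\log m)}\epsilon^{-2}$. Moreover, a short closed subgraph $X$ can be sampled with probability proportional to $\lambda(X)$, to within variation distance $\delta$, in time $m^{O(\log m)}\,\mathrm{poly}(\log\delta^{-1})$.*

**Proof** Step 1 leaves $N(t)$ unchanged and ensures that $\ell(E)\le mt$. The derivative of $p$ is the covariance of an indicator with $-\ell(X)$, so its modulus is at most $mt/4$. Hence $p$ changes by at most $1/16$ between consecutive values of $\beta$ in Step 2.

By Hoeffding's inequality, $O(\log m)$ samples at each value make all the estimates accurate with probability at least $99/100$. Suppose they are accurate. By (2), some $\beta$ is chosen, and it satisfies $p(\beta)\ge7/16$. If it is not zero, the preceding value has $p<9/16$, so $p(\beta)<10/16$.

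Under $\pi_\beta$ we have
$$\mathbf E\,\phi=\frac{N(t)}{\mathrm e^{\beta t}Z(\beta)}\ge\frac1K .$$
The inequality follows from Theorem 2 if $\beta>0$, and from $\mathbf E\,\phi=p(0)$ if $\beta=0$. Since $0\le\phi\le1$, the variance of $\phi$ is at most its mean. By Chebyshev's inequality, the stated number of samples gives $\mathbf E\,\phi$ within ratio $1+\epsilon/4$ with probability at least $99/100$. The estimate $\hat Z$ is made equally reliable by taking a median of several trials. The output then has the required accuracy.

We run the sampler with tolerance $1/100s$, where $s$ is the total number of samples. It can then be coupled with an exact sampler, failing with probability at most $1/100$. We may assume $\epsilon\ge2^{-m}$, since otherwise there is time for exhaustive enumeration. Each sample thus costs expected time $\mathrm{poly}(m)$. Halting at a large constant multiple of the expected running time gives the worst-case bound.

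To sample, draw $X$ from $\pi_\beta$ and accept it with probability $\phi(X)$. An accepted subgraph has the desired distribution, and each trial succeeds with probability at least $1/K$. Make $O(K\log\delta^{-1})$ trials, and reduce all failure probabilities and tolerances accordingly. $\square$

Theorem 2 also has purely combinatorial consequences. Let $N_T(t)$ be defined like $N(t)$, but with the sum taken over subgraphs whose odd set is $T$.

**Corollary 4** *For every instance:*

(i) $K^{-1}\inf_{\beta\ge0}\mathrm e^{\beta t}Z(\beta)\le N(t)\le\inf_{\beta\ge0}\mathrm e^{\beta t}Z(\beta)$;

(ii) $N_T(t)\le K\,N(t)$ *for every $T\subseteq V$;*

(iii) $N(s)^\alpha N(u)^{1-\alpha}\le K\,N(t)$ *whenever $s,u\ge0$, $0\le\alpha\le1$ and $t=\alpha s+(1-\alpha)u$;*

(iv) $N(\alpha t)\le(K\,N(t))^\alpha$ *for all $\alpha\ge1$.*

**Proof** If $p(0)\ge1/4$, then $N(t)\ge Z(0)/4$. Otherwise, by continuity and (2), some $\beta>0$ has $p(\beta)=1/2$, and Theorem 2 applies. With (1), this proves (i).

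For every $\beta\ge0$, the left-hand sides of (ii) and (iii) are at most $\mathrm e^{\beta t}Z(\beta)$, by the Chernoff bound and Lemma 1(i). So both follow from (i). Part (iv) follows from (iii) with $s=0$, since $N(0)\ge1$. $\square$

**Remarks** (i) Take unit weights. The closed subgraphs within distance $t$ of an arbitrary subgraph $R$ correspond, under $X\mapsto X\oplus R$, to the short subgraphs with odd set $\mathrm{odd}(R)$. So part (ii) determines the list-decoding size of a cycle code, at every radius, to within a factor $K$.

(ii) Part (iv) extends the counting bound in Lemma 11 of [8] from the girth to an arbitrary reference length $t$. At the girth itself, the bound in [8] is stronger.

## 4 An analysis of random edge deletion

For $A\subseteq E$, let $S(A)$ and $L(A)$ be the numbers of short and long members of $\mathcal C(A)$, counted without weights. Put
$$M(A)=\min\{S(A),L(A)\}.$$
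This quantity is large when the closed subgraphs of $A$ straddle the budget. The proof of Theorem 2 bounds its expectation from below and from above, for a suitable random graph. The lower bound comes from the next lemma, whose proof is deferred to the end of the section.

**Lemma 5** *Let $A$ contain each edge $e$ independently with probability $\lambda_e\mathrm e^{-\beta\ell_e}$. Then*
$$\mathbf E\,M(A)\ge m^{-3}\,p(\beta)(1-p(\beta))\,Z(\beta).$$

For the upper bound we need to discard edges that are seldom used. For $\Gamma\subseteq E$ and $\theta>0$, write
$$Z_\theta(\Gamma)=\sum_{X\in\mathcal C(\Gamma)}\mathrm e^{-\theta\ell(X)}.$$
Call $\Gamma$ *$\theta$-robust* if each of its edges belongs to $X$ with probability at least $m^{-8}$, when $X\in\mathcal C(\Gamma)$ is chosen with probability $\mathrm e^{-\theta\ell(X)}/Z_\theta(\Gamma)$. Here and below, $m$ is the number of edges of the original graph $G$.

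To *$\theta$-prune* $\Gamma$, repeatedly delete the first edge that violates this condition, recomputing the probabilities after each deletion. The result is $\theta$-robust. Each deletion retains a fraction at least $1-m^{-8}$ of $Z_\theta$, so the whole operation retains at least $1-m^{-7}$. Pruning is used only in the analysis. It is similar in spirit to the contraction of highly connected subgraphs in [2].

**Theorem 6** *If $\Gamma\subseteq E$ is $\theta$-robust, then at least $M(\Gamma)/2m^4$ members of $\mathcal C(\Gamma)$ have length in the interval $[\,t-960\,\theta^{-1}\ln m,\ t\,]$.*

This is proved in Section 5. We first deduce the main inequality.

**Proof of Theorem 2** Write $Z=Z(\beta)$, and put $\theta_j=2^{-j}\beta$ for $0\le j\le J$. By (2) we have $\beta t<3m$, and hence $\theta_Jt\le1$.

Define random graphs $A_0\supseteq A_1\supseteq\cdots\supseteq A_J\supseteq A$, making all choices independently:

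1. $A_0$ contains each edge $e\in E$ with probability $\lambda_e$;
2. for $1\le j\le J$, $A_j$ retains each edge $e$ of $A_{j-1}$ with probability $\mathrm e^{-\theta_j\ell_e}$;
3. $A$ retains each edge $e$ of $A_J$ with probability $\mathrm e^{-\theta_J\ell_e}$.

Since $\theta_1+\cdots+\theta_J+\theta_J=\beta$, the graph $A$ has the distribution specified in Lemma 5.

Let $\Gamma_0$ be the result of $\theta_0$-pruning $A_0$. For $1\le j\le J$, let $\Gamma_j$ be the result of $\theta_j$-pruning $\Gamma_{j-1}\cap A_j$. Finally, put $\Gamma_*=\Gamma_J\cap A$.

We first show that pruning loses little. Since $\theta_{j-1}=2\theta_j$, we have
$$\mathbf E\,Z_{\theta_0}(A_0)=Z,$$
$$\mathbf E\bigl(Z_{\theta_j}(\Gamma_{j-1}\cap A_j)\bigm|\Gamma_{j-1}\bigr)=Z_{\theta_{j-1}}(\Gamma_{j-1}),$$
$$\mathbf E\bigl(|\mathcal C(\Gamma_*)|\bigm|\Gamma_J\bigr)=Z_{\theta_J}(\Gamma_J).$$
There are $J+1$ prunings, and $16(J+1)\le m^4$ for $m\ge3$. Therefore
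$$\mathbf E\,|\mathcal C(\Gamma_*)|\ge\bigl(1-(J+1)m^{-7}\bigr)Z\ge\Bigl(1-\frac1{16m^3}\Bigr)Z .$$

Now $\mathbf E\,|\mathcal C(A)|=Z$ by Lemma 1. Because $\Gamma_*\subseteq A$, we also have $M(A)-M(\Gamma_*)\le|\mathcal C(A)|-|\mathcal C(\Gamma_*)|$. Lemma 5 then gives
$$\mathbf E\,M(\Gamma_*)\ge\frac{3Z}{16m^3}-\frac{Z}{16m^3}=\frac Z{8m^3}. \tag{3}$$

We next bound the effect of a single round. Fix $j\ge1$ and condition on $\Gamma_{j-1}$. Each $X\in\mathcal C(\Gamma_{j-1})$ survives into $A_j$ with probability $\mathrm e^{-\theta_j\ell(X)}$.

For long $X$ this probability is at most $\mathrm e^{-\theta_jt}$. Since $M(\Gamma_j)\le L(\Gamma_j)$, it follows that
$$\mathbf E\bigl(M(\Gamma_j)\bigm|\Gamma_{j-1}\bigr)\le \mathrm e^{-\theta_jt}L(\Gamma_{j-1}).$$

Short subgraphs may survive with much higher probability. However, by Theorem 6, $M(\Gamma_j)$ is at most $2m^4$ times the number of survivors with length in $[\,t-960\,\theta_j^{-1}\ln m,\ t\,]$. A subgraph with length in this interval survives with probability at most $m^{960}\mathrm e^{-\theta_jt}$. Thus
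$$\mathbf E\bigl(M(\Gamma_j)\bigm|\Gamma_{j-1}\bigr)\le2m^{964}\,\mathrm e^{-\theta_jt}S(\Gamma_{j-1}).$$

The last two bounds together give
$$\mathbf E\bigl(M(\Gamma_j)\bigm|\Gamma_{j-1}\bigr)\le2m^{964}\,\mathrm e^{-\theta_jt}M(\Gamma_{j-1}). \tag{4}$$

Apply (4) for $j=J,J-1,\ldots,1$. Since $M(\Gamma_*)\le M(\Gamma_J)$ and $\mathbf E\,M(\Gamma_0)\le\mathbf E\,S(A_0)=N(t)$, we obtain
$$\mathbf E\,M(\Gamma_*)\le(2m^{964})^J\,\mathrm e^{-(\beta-\theta_J)t}N(t)\le \mathrm e\,(2m^{964})^J\,\mathrm e^{-\beta t}N(t).$$
Comparison with (3) completes the proof, as $8\mathrm e<22$. $\square$

It remains to prove Lemma 5. The argument combines the canonical paths of [8] with the coupling of Grimmett and Janson [4], in the manner of Guo and Jerrum [5]; see also [2].

**Proof of Lemma 5** Put $a_e=\lambda_e\mathrm e^{-\beta\ell_e}$, $Z=Z(\beta)$, $p=p(\beta)$ and $\eta=\mathbf E\,M(A)/Z$. Let $f$ be the indicator of being short. For $B\subseteq E$ define
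$$h(B)=\frac{S(B)}{|\mathcal C(B)|},\qquad \rho(B)=\min\{h(B),1-h(B)\}=\frac{M(B)}{|\mathcal C(B)|}.$$

If $B'$ is obtained by adding one edge to $B$, then $\mathcal C(B)$ is either all or half of $\mathcal C(B')$. So $h(B')=(h(B)+h')/2$ for some $h'\in[0,1]$, and therefore $|h(B)-h(B')|\le\rho(B')$. In particular, whenever $B$ and $B'$ differ in at most one edge,
$$|h(B)-h(B')|\le\rho(B)+\rho(B'). \tag{5}$$

For $U\subseteq B$ we have $a(U)\Pr(U\cup A=B)=\Pr(A=B)$. Also, $B$ has at most $|\mathcal C(B)|$ subgraphs with any given odd set. Consequently, for each $T\subseteq V$,
$$\sum_{U:\,\mathrm{odd}(U)=T}a(U)\,\mathbf E\,\rho(U\cup A)\le\mathbf E\bigl(|\mathcal C(A)|\,\rho(A)\bigr)=\eta Z. \tag{6}$$

Let $X,X'$ be samples from $\pi_\beta$ and let $A'$ be a copy of $A$, with $X,X',A,A'$ independent. The same identity shows that $X$, conditioned on $X\cup A$, is uniform on $\mathcal C(X\cup A)$. Hence
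$$\mathbf E\,|f(X)-h(X\cup A)|\le2\,\mathbf E\,\rho(X\cup A)\le2\eta,$$
and likewise for $X'$ and $A'$. It follows that
$$2p(1-p)=\mathbf E\,|f(X)-f(X')|\le4\eta+\mathbf E\,|h(X\cup A)-h(X'\cup A')|. \tag{7}$$
We bound the last term by changing first $X$ into $X'$, and then $A$ into $A'$, one edge at a time.

Let $D=X\oplus X'$. By a rule depending only on $D$, decompose $D$ into cycles and list its edges cycle by cycle, in cyclic order. For $0\le i\le m$, let $D_i$ consist of the first $i$ edges, or all of $D$ if $i>|D|$. Put $X_i=X\oplus D_i$ and $X_i'=X'\oplus D_i$.

These two subgraphs have the same odd set, of size $0$ or $2$, and $a(X_i)a(X_i')=a(X)a(X')$. For fixed $i$ they determine $D=X_i\oplus X_i'$, and so they determine $X$ and $X'$. By Lemma 1(i),
$$\Pr(X_i=U)\le\frac{a(U)\,Z_{\mathrm{odd}(U)}}{Z^2}\le\frac{a(U)}Z .$$
There are at most $1+\binom n2\le n^2/2$ possible odd sets, so (6) gives $\mathbf E\,\rho(X_i\cup A)\le n^2\eta/2$. Summing (5) along the path, we find
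$$\mathbf E\,|h(X\cup A)-h(X'\cup A)|\le mn^2\eta .$$

Now replace the coordinates of $A$ by those of $A'$ in a fixed order. Each intermediate graph is distributed as $A$ and is independent of $X'$. By (5) and (6), the $m$ steps contribute at most $2m\eta$.

Substituting in (7) gives $2p(1-p)\le(4+mn^2+2m)\eta\le2m^3\eta$, as required. $\square$

## 5 Gaps in a robust graph

Throughout this section, $\Gamma$ is $\theta$-robust and
$$g=480\,\theta^{-1}\ln m.$$
By Lemma 1(ii), every edge of $\Gamma$ satisfies $\mathrm e^{-\theta\ell_e}\ge m^{-8}$. Hence
$$\ell_e\le g/60\quad\text{for all }e\in\Gamma,\qquad\text{and}\qquad\ell(\Gamma)\le mg/60. \tag{8}$$

We look for a cycle that often turns a short subgraph into a long one, while adding little length on average. It is not enough to consider cycles of small length. A robust graph may be shaped like a long, thick ring, and the relevant cycle may have to go all the way round it.

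What matters is the length of the cycle after each edge has been discounted by its correlation with being short. The next lemma supplies a suitable cycle for any system of discounts. Its proof is left to the end of the section.

**Lemma 7** *Let $c:\Gamma\to[0,1]$ satisfy $\ell_ec_e>g/m$ for some edge $e$. Then $\Gamma$ contains a cycle $C$ such that, with $\gamma=\max_{e\in C}c_e$,*
$$\gamma\ge m^{-4}\qquad\text{and}\qquad\sum_{e\in C}\ell_ec_e\le g\gamma .$$

**Proof of Theorem 6** Write $S$, $L$, $M$ for $S(\Gamma)$, $L(\Gamma)$, $M(\Gamma)$, and assume $M>0$. Define the *slack* of a short subgraph $X$ to be $t-\ell(X)$. We need at least $M/2m^4$ short members of $\mathcal C(\Gamma)$ with slack at most $2g$.

Let $\chi_e(X)=-1$ if $e\in X$, and $\chi_e(X)=1$ otherwise. For $e\in\Gamma$ put
$$d_e=\sum_{X\in\mathcal C(\Gamma)\ \text{short}}\chi_e(X).$$
Every edge of a robust graph lies on a cycle, and so belongs to exactly half of the members of $\mathcal C(\Gamma)$. Thus $-d_e$ equals the corresponding sum over long subgraphs, and $|d_e|\le M$. Put $c_e=|d_e|/M$.

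Let $\bar s$ and $\bar l$ be the mean lengths of the short and the long members of $\mathcal C(\Gamma)$. The mean over all members is $\ell(\Gamma)/2$. Therefore
$$\sum_{e\in\Gamma}\ell_ed_e=S\bigl(\ell(\Gamma)-2\bar s\bigr)=\frac{2SL}{S+L}\,(\bar l-\bar s)\ge M\,(t-\bar s). \tag{9}$$
We distinguish two cases, according to the mean slack.

*Case I: $t-\bar s\le g$.* By Markov's inequality, at least $S/2\ge M/2$ short subgraphs have slack at most $2g$.

*Case II: $t-\bar s>g$.* By (9), some edge has $\ell_ec_e>g/m$. Let $C$ and $\gamma$ be as in Lemma 7. Let $\mathcal B$ be the set of short $X\in\mathcal C(\Gamma)$ for which $X\oplus C$ is long.

The map $X\mapsto X\oplus C$ pairs off the short subgraphs outside $\mathcal B$, and it reverses the sign of $\chi_e$ for each $e\in C$. Hence
$$d_e=\sum_{X\in\mathcal B}\chi_e(X)\qquad\text{for all }e\in C .$$
This has two consequences. First, $|\mathcal B|\ge\gamma M\ge M/m^4$. Second,
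$$\sum_{X\in\mathcal B}\bigl(\ell(X\oplus C)-\ell(X)\bigr)=\sum_{e\in C}\ell_ed_e\le g\gamma M\le g\,|\mathcal B| .$$
Each term on the left exceeds the slack of $X$. So the mean slack over $\mathcal B$ is at most $g$, and at least half the members of $\mathcal B$ have slack at most $2g$. $\square$

We finish with the proof of Lemma 7. As in the piers argument of [8], the absence of cheap cycles forces a cheap path to be determined by its ends. Here this holds only for the part of the path on which $c$ is large, and we need to find a scale at which that part dominates.

**Proof of Lemma 7** Suppose that there is no such cycle, and let $e_0$ be an edge with $\ell_{e_0}c_{e_0}>g/m$. Put $I=\lfloor2\log_2m\rfloor$, so that $m^2/2<2^I\le m^2$. For each integer $i\ge0$ define
$$F_i=\{e\in\Gamma:c_e\ge4^{-i}\},\qquad x_i(R)=\sum_{e\in R}\ell_e\min\{1,4^ic_e\}.$$
We refer to $x_i(R)$ as the *$i$-cost* of $R\subseteq\Gamma$.

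Let $i\le I$, and let $C$ be a cycle that meets $F_i$. Then $\gamma=\max_{e\in C}c_e\ge4^{-i}\ge m^{-4}$. Moreover, $c_e\le\gamma\min\{1,4^ic_e\}$ for every $e\in C$. Our supposition gives $g\gamma<\sum_{e\in C}\ell_ec_e\le\gamma\,x_i(C)$. Thus
$$x_i(C)>g\qquad\text{for every }i\le I\text{ and every cycle }C\text{ meeting }F_i. \tag{10}$$

Consider two paths $P,P'$ with the same ends, each of $i$-cost at most $g/2$, where $i\le I$. Their symmetric difference is a union of cycles, each of $i$-cost at most $g$. By (10) it avoids $F_i$, so $P\cap F_i=P'\cap F_i$.

Call a set of the form $P\cap F_i$, with $i\le I$ and $x_i(P)\le g/2$, a *trace*. We have just shown that a trace is determined by $i$ and the ends of $P$. There are therefore at most $(I+1)n^2\le m^4$ traces.

Choose $X\in\mathcal C(\Gamma)$ with probability proportional to $\mathrm e^{-\theta\ell(X)}$. By Lemma 1(ii), it contains a given trace of length at least $g/30$ with probability at most $\mathrm e^{-\theta g/30}=m^{-16}$. So it contains some such trace with probability at most $m^{-12}$. On the other hand, $e_0\in X$ with probability at least $m^{-8}$, by robustness.

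Hence some closed subgraph contains $e_0$ but no trace of length $g/30$ or more. Within it, fix a cycle $C$ through $e_0$, and put $y_i=\ell(C\cap F_i)$.

Suppose that $i\le I$ and $y_i>0$. By (10), $x_i(C)>g$. Cut $C$ greedily into consecutive paths of $i$-cost at most $g/2$. By (8), every path but the last has $i$-cost more than $g/4$. The number of paths is thus at most $4x_i(C)/g+1\le5x_i(C)/g$. Each of them meets $F_i$ in a trace of length less than $g/30$, and so
$$y_i\le x_i(C)/6. \tag{11}$$

Now choose $i\ge0$ to maximise $2^{-i}y_i$. The maximum exists because $y_i\le\ell(\Gamma)$, and it is positive because $e_0\in C$. For $k\ge1$ we have $y_{i+k}\le2^ky_i$, and an edge of $F_{i+k}\setminus F_{i+k-1}$ has $4^ic_e<4^{1-k}$. Consequently
$$x_i(C)\le y_i+\sum_{k\ge1}4^{1-k}y_{i+k}\le y_i\Bigl(1+4\sum_{k\ge1}2^{-k}\Bigr)=5y_i .$$
This is incompatible with (11), so the maximising index exceeds $I$. It follows that
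$$2^{-j}y_j\le2^{-I-1}\ell(\Gamma)\qquad\text{for all }j\ge0 .$$

Finally, let $j$ be the least index with $e_0\in F_j$. Then $\ell_{e_0}\le y_j$ and $c_{e_0}\le\sqrt{c_{e_0}}\le2^{1-j}$. Using (8), we conclude that
$$\ell_{e_0}c_{e_0}\le2^{-I}\ell(\Gamma)<\frac2{m^2}\cdot\frac{mg}{60}<\frac gm ,$$
contrary to the choice of $e_0$. $\square$

## 6 Negative results

Our results are approximate, and they concern closed subgraphs only. The last theorem gives some justification for both restrictions.

**Theorem 8** (i) *Computing $N(t)$ exactly is #P-hard, even when all lengths and weights equal $1$.*

(ii) *For each $k\ge2$ there is an instance with $4k+1$ edges and unit weights, and a set $T$ of two vertices, such that $N_T(t)=1$ but*
$$\inf_{\beta\ge0}\ \mathrm e^{\beta t}\sum_{X:\,\mathrm{odd}(X)=T}\mathrm e^{-\beta\ell(X)}\ \ge\ 2^{k/2+1}.$$

**Proof** The values $N(1),\ldots,N(m)$ determine the number of closed subgraphs of each size. They therefore determine the zero-field Ising partition function of $G$ for any uniform interaction, by [8, Theorem 1]. Computing that function is #P-hard [8, Theorem 15]. This proves (i).

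For (ii), join vertices $u$ and $v$ by a chain of $k$ four-cycles with edges of unit length, entering and leaving each four-cycle at opposite corners. The chain contains $2^k$ paths from $u$ to $v$, each of length $2k$. Add an edge $\{u,v\}$ of length $2k-2$, and take $T=\{u,v\}$ and $t=2k-1$.

The added edge is the only short subgraph with odd set $T$. The expression being minimised is at least $\mathrm e^\beta+2^k\mathrm e^{-\beta}\ge2^{k/2+1}$. $\square$

Some restriction on the code is also needed. For a general binary linear code, an approximation to the number of words of weight at most $t$ reveals whether there is a non-zero one, and deciding this is NP-hard [14].

We know of no graph for which the factor in Corollary 4(i) has to be superpolynomial. Our proof loses a polynomial factor in each of the $J$ applications of (4). If Theorem 2 holds with $K$ polynomial in $m$, then the algorithm of Section 3 is an fpras. We leave this question open.
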